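\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\title{The risk inflation of adaptive covariance estimation with model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biscay, Lescornel and Loubes select a projection of the empirical covariance with a penalty equal to $1+\theta$ times its estimated variance. We determine by what factor this rule can lose to the oracle when the models are $M$ arbitrary subsets of an orthogonal basis and the law is only assumed to have a covariance. For fixed $\theta$, the worst factor has exact order $M^{1/\lceil\theta\rceil}$. It is thus linear in $M$ at Mallows' value $\theta=1$, and its exponent drops just after each integer. For the best choice of $\theta$, it has exact order $\log M/\log\log M$. With the true variance in the penalty, the factor is already infinite for two models.
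\end{abstract}
{\bf Keywords}: covariance estimation, model selection, risk inflation, self-normalization.

\section{Introduction}

A common way to estimate the covariance of a process from independent replications is to project the empirical covariance onto a model spanned by a few basis functions. Bigot, Biscay, Loubes and Mu\~niz-Alvarez \cite{BBLM}, extending the work of Baraud \cite{Bar}, choose the model with a penalty proportional to the variance of the projection. As this variance is unknown, Biscay, Lescornel and Loubes \cite{BLL} substitute its empirical version, and Lescornel, Loubes and Chabriac \cite{LLC} study the closely related unbiased risk estimate. The remainders in these oracle inequalities involve either a sum over all the models or the risk of the unprojected estimator. They can be arbitrarily larger than the oracle risk.

The penalty of \cite{BLL} contains no term for the number of models. On the other hand, it is computed from the observations that it has to guard against, and a large observation raises the penalty of every model that sees it. We ask how many models this effect alone can pay for. More precisely, we study the largest ratio between the risk of the rule and that of the oracle, over all laws and all collections of $M$ subsets of an orthogonal basis. Following Foster and George \cite{FG}, we call this ratio the risk inflation. We prove that its order is
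\[
M^{1/\lceil\theta\rceil}\quad\text{for fixed }\theta,
\qquad\qquad
\frac{\log M}{\log\log M}\quad\text{for the best }\theta ,
\]
where $1+\theta$ is the constant in front of the penalty.

In Gaussian regression, the cost of selecting among $M$ projections is logarithmic in $M$ (see \cite{FG,CAD}), and ordered families cost nothing for their size \cite{Kn,BY}. For empirical risk minimization with polynomial tails, the cost is a power of $M$ fixed by the number of moments \cite{MvdG}. Here the power is fixed by the penalty constant, and no moment condition enters. Empirical variances have been used to remove boundedness and support assumptions in density thresholding \cite{RRT}. We know of no earlier evaluation of the risk inflation of the rules in \cite{BBLM,BLL,LLC}.

Section~\ref{s2} describes the model and recalls the earlier bounds. Section~\ref{s3} states our results. Section~\ref{s4} reduces the upper bounds to two maximal inequalities and lists the tools. The proofs are in the Appendix.

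\section{Statistical model and notations}\label{s2}

A centred process is observed at $p$ fixed points in $n\ge2$ independent replications. The data are therefore independent copies $x_1,\dots,x_n$ of a centred vector $x\in\R^p$. We assume only that $\E|x|^2<\infty$, and we set
\[
\Sigma=\E\,xx^\top,\qquad S=\frac1n\sum_{i=1}^n x_ix_i^\top .
\]
Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and scalar product.

Each model $m$ of a finite collection $\M$ is given by an orthogonal projection $\Pi_m$ of $\R^p$. The map $P_mA=\Pi_mA\Pi_m$ is an orthogonal projection on the space of symmetric matrices. The estimator $\widehat\Sigma_m=P_mS$ has risk
\[
R(m)=\|\Sigma-P_m\Sigma\|^2+\frac{V_m}{n},\qquad
V_m=\E\|P_m(xx^\top-\Sigma)\|^2\in[0,\infty].
\]
In the notation of \cite{BLL}, $V_m=\delta_m^2D_m$. For $\theta>0$, the estimator of \cite{BLL} is $\widetilde\Sigma=\widehat\Sigma_{\widetilde m}$, where $\widetilde m$ minimizes
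\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n\|x_ix_i^\top-\widehat\Sigma_m\|^2+(1+\theta)\frac{\widehat V_m}{n},
\qquad
\widehat V_m=\frac1n\sum_{i=1}^n\|P_m(x_ix_i^\top-S)\|^2 .
\end{equation}
Ties may be broken by any measurable rule. The estimator of \cite{BBLM} has $V_m$ in place of $\widehat V_m$. Expanding the squares shows that $\widetilde m$ maximizes
\begin{equation}\label{K}
F(m)=n^2\|\widehat\Sigma_m\|^2-K\sum_{i=1}^n|\Pi_mx_i|^4,
\qquad\text{where}\quad \frac1K=\frac1{1+\theta}+\frac1n .
\end{equation}
For the quadratic risk, the known guarantee takes the following form.

\begin{theo}[\cite{BLL}]
Assume that $\E|x|^{2\beta}<\infty$ for some $\beta>6$ and that every $V_m$ is positive. For $n$ above a threshold depending on the law of $x$,
\[
\E\|\widetilde\Sigma-\Sigma\|^2\le C(\theta,\beta)\min_{m\in\M}R(m)+\frac{\Xi}{n},
\]
where $\Xi$ involves the moments of $x$ and sums over $\M$ of negative powers of the $V_m$.
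\end{theo}

The rule of \cite{LLC} corresponds to $1+\theta=2n/(n-1)$. Its risk is shown there to be at most $(1+a^{-1})\min_mR(m)+(4+a)\E\|S-\Sigma\|^2$ for all $a>0$.

Our benchmark is
\[
R^*=\min_{m\in\M}R(m)+\frac{\|\Sigma\|^2}{n^2}.
\]
The second term is there for degenerate laws, see Proposition~\ref{limits}(iii). It is negligible for Gaussian $x$, for instance, since then $R(m)\ge\|\Sigma\|^2/n$.

We call $\M$ \emph{commuting} if the $\Pi_m$ commute. Equivalently, the models are spanned by subsets of one orthonormal basis of $\R^p$, such as a discrete Fourier or wavelet basis. The \emph{risk inflation} is
\[
\I_n(\theta,M)=\sup\frac{\E\|\widetilde\Sigma-\Sigma\|^2}{R^*}.
\]
The supremum is over all $p$, all commuting collections of at most $M$ models, and all laws with $0<R^*<\infty$. We allow the zero projection as a model. This does not affect $\I_n$, because one can add to every model a coordinate on which $x$ vanishes.

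A \emph{chain} is a set of models with nested ranges. The \emph{width} $w$ of $\M$ is the least number of chains that cover $\M$. It is at most the number of models.

\section{Main results: the price of the data driven penalty}\label{s3}

\begin{theo}\label{fixed}
Let $\theta>0$ and $\ell=\lceil\theta\rceil$. There are positive constants $c(\theta)$ and $C(\theta)$ such that, for all $M\ge1$ and all $n>\ell(1+\theta)/(1+\theta-\ell)$,
\[
c(\theta)\,M^{1/\ell}\le \I_n(\theta,M)\le C(\theta)\,M^{1/\ell}.
\]
\end{theo}

The condition on $n$ says that $K>\ell$, and it does not depend on the law. For $\theta=1$ it reads $n\ge3$, and the inflation is of order $M$. The same order holds for the rule of \cite{LLC}. Any fixed $\theta\in(1,2]$ brings it down to $\sqrt M$.

The exponent can be guessed from \eqref{K}. If $k$ observations have the same nonzero projection on a model and the others vanish, then $F(m)>0$ exactly when $k>K$. Overfitting therefore needs $\ell+1$ observations that resemble each other, which amounts to $\ell$ coincidences.

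A larger $\theta$ protects against overfitting but causes underfitting. The next theorem finds the balance.

\begin{theo}\label{best}
There are absolute constants $c_1,C_0,C_1>0$ with the following properties.
\begin{itemize}
\item[(i)] If $C_0\le\theta\le n-1$, then $\I_n(\theta,M)\le C_0\,(\theta+M^{C_0/\theta})$ for all $M\ge1$.
\item[(ii)] If $M\ge16$ and $n\ge C_1\log M$, then
\[
c_1\frac{\log M}{\log\log M}\le\inf_{\theta>0}\I_n(\theta,M)\le C_1\frac{\log M}{\log\log M}.
\]
The upper bound holds for $\theta=2C_0\log M/\log\log M$.
\end{itemize}
\end{theo}

We prove the upper bounds of both theorems for every commuting collection of \emph{width} at most $M$, however many models it contains. No attempt is made to optimize the constants. The lower bounds concern the rules \eqref{crit}, and we make no claim about other estimators.

The last statement explains our choice of setting.

\begin{prop}\label{limits}
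Let $\theta>0$ and $n\ge2$.
\begin{itemize}
\item[(i)] If $\widehat V_m$ is replaced by $V_m$ in \eqref{crit}, the risk inflation is infinite for $M=2$.
\item[(ii)] There are two non-commuting models and a bounded law such that $\E\|\widetilde\Sigma-\Sigma\|^2\ge nR^*/(112(1+\theta))$.
\item[(iii)] If $R^*$ is replaced by $\min_mR(m)$, the risk inflation is infinite for $M=2$.
\end{itemize}
\end{prop}

By (i), estimating the variance is what makes the inflation finite. In particular, our bounds cannot be obtained as in \cite{BLL}, by comparing the empirical penalty with the true one.

\section{Technical results}\label{s4}

\subsection{Reduction to a self-normalized maximum}

Let $\M$ be commuting with width $w$, and assume $0<R^*<\infty$. Let $o$ minimize $R$, and put
\[
u=\Pi_ox,\quad v=x-u,\quad \Gamma=\E\,vv^\top,\quad
Y=(I-P_o)(xx^\top)=uv^\top+vu^\top+vv^\top .
\]
Define $u_i,v_i,Y_i$ from $x_i$ in the same way. Set
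\[
b=n^2R^*,\qquad h(x)=n\,v^\top\Gamma v+\|uu^\top-P_o\Sigma\|^2 .
\]
Since $\E Y=\Sigma-P_o\Sigma$ has $\Gamma$ as a diagonal block,
\begin{equation}\label{basic}
n\|\Gamma\|\le n\|\E Y\|\le\sqrt b,\qquad \|P_o\Sigma\|\le\sqrt b,\qquad
n\,\E h(x)=n^2\|\Gamma\|^2+nV_o\le b .
\end{equation}
For $J\subset\{1,\dots,n\}$ write $W_J=\sum_{j\in J}Y_j$. For $\kappa>0$ let
\[
T_m=\Big\|\sum_{i=1}^nP_mY_i\Big\|^2,\quad
\Delta_m=\sum_{i=1}^n\|P_mY_i\|^2,\quad
Z(\kappa)=\max\{T_m:\ \kappa\Delta_m\le T_m\}.
\]
The last set is not empty, because $T_o=\Delta_o=0$.

\begin{lem}\label{reduc}
For $0<\kappa<K$,
\[
\E\|\widetilde\Sigma-\Sigma\|^2\le\Big(4+2\theta+\frac{4}{\kappa^{-1}-K^{-1}}\Big)R(o)+\frac{4\,\E Z(\kappa)}{n^2}.
\]
\end{lem}

The upper bounds then come from two maximal inequalities. The first has the exact exponent, and the second is uniform in $\kappa$.

\begin{prop}\label{max1}
If $\ell\ge1$ is an integer and $\kappa>\ell$, then $\E Z(\kappa)\le C(\ell,\kappa)\,w^{1/\ell}\,b$.
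\end{prop}

\begin{prop}\label{max2}
If $\kappa\ge2^{16}$, then $\E Z(\kappa)\le C\,(\kappa+w^{2^{14}/\kappa})\,b$ for an absolute constant $C$.
\end{prop}

\subsection{Auxiliary concentration lemmas}

The first lemma gathers classical facts. Part (a) is a weak form of Bennett's inequality \cite[Theorem 2.9]{BLM}, and (b) is Chernoff's bound. Part (c) combines symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}.

\begin{lem}\label{classic}
(a) Let $a,y,\nu>0$, and let $X_j\le y$ be independent variables with $\sum_j\E X_j^2\le\nu$. Then
\[
\PP\Big(\sum_j(X_j-\E X_j)\ge a\Big)\le\Big(\frac{e\nu}{ay}\Big)^{a/y}.
\]
(b) A binomial variable with mean at most $\mu$ exceeds $q>0$ with probability at most $(e\mu/q)^q$.

\noindent(c) Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $X_j$ be independent square integrable vectors in a Euclidean space. Then
\[
\E\sup_{\|A\|\le1}\Big|\sum_j\big(\psi(\langle A,X_j\rangle)-\E\psi(\langle A,X_j\rangle)\big)\Big|^2\le16\sum_j\E\|X_j\|^2 .
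\]
\end{lem}

The next inequality replaces a fourth moment assumption. It is a form of the information inequality of Braunstein and Caves \cite{BC}, and we prove it by their argument.

\begin{lem}\label{fourth}
For every symmetric $A$, with the convention $0/0=0$,
\[
\E\,\frac{(v^\top Av)^2}{v^\top\Gamma v}\le\|A\|^2 .
\]
\end{lem}

For $\lambda\ge0$, let $Q_\lambda$ be the projection onto the eigenspaces of $\Gamma$ with eigenvalues larger than $\lambda$. Then
\begin{equation}\label{layer}
\int_0^\infty Q_\lambda\,d\lambda=\Gamma .
\end{equation}
We will cut the spectrum at a varying level and integrate with \eqref{layer}, a device borrowed from Rumin \cite{Ru}.

\begin{lem}\label{trunc}
Let $\tau\ge b$ and $\kappa\ge1$. Put $s=\tau/\kappa$, $\lambda=\sqrt\tau/(\kappa n)$ and
\[
\overline Y=Y\one_{h(x)\le s},\qquad Y^+=(uv^\top Q_\lambda+Q_\lambda vu^\top)\one_{h(x)\le s}.
\]
Then $|u|^2\le2\sqrt\tau$ on $\{h(x)\le s\}$. Moreover, for every symmetric $A$,
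\begin{align}
n\|\E\overline Y\|&\le5\sqrt{\kappa b}, & n\,\E\langle A,\overline Y\rangle^2&\le18\tau\|A\|^2,\label{t1}\\
\E\|Y^+\|^2&\le4\sqrt\tau\,\Tr(Q_\lambda\Gamma), & n\,\E\langle A,\overline Y-Y^+\rangle^2&\le18s\|A\|^2.\label{t2}
\end{align}
\end{lem}

The last lemma reduces a chain to a bounded number of models.

\begin{lem}\label{net}
Let $\mathcal C$ be a chain, $B$ a symmetric matrix, $t>0$ and $0<\eta\le1$. There is a set $\mathcal N\subset\{m\in\mathcal C:\|P_mB\|^2\le t\}$ of at most $5/\eta^2$ models with the following property. If $m\in\mathcal C$ and a symmetric $B'$ satisfy
\begin{equation}\label{link}
\|P_mB\|^2\le t,\qquad\|P_mB'\|^2\le t,\qquad\langle P_mB,B'\rangle\ge\eta t,
\end{equation}
then some $m'\in\mathcal N$ contained in $m$ satisfies $\langle P_{m'}B,B'\rangle\ge\eta t/2$.
\end{lem}

\section{Appendix}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{reduc}]
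Write $m=\widetilde m$ and $T'=n^2\|P_o(I-P_m)S\|^2$. The projections $P_m$ and $P_o$ commute, and $T_m=n^2\|P_m(I-P_o)S\|^2$. Hence
\[
n^2\big(\|\widehat\Sigma_m\|^2-\|\widehat\Sigma_o\|^2\big)=T_m-T',\qquad
n^2\|\widehat\Sigma_m-\widehat\Sigma_o\|^2=T_m+T',
\]
and
\[
n\widehat V_m\ge\sum_i\|P_m(I-P_o)(x_ix_i^\top-S)\|^2=\Delta_m-T_m/n .
\]
Comparing $m$ with $o$ in \eqref{crit} gives $T_m-T'\ge(1+\theta)n(\widehat V_m-\widehat V_o)$. It follows that
\[
T'\le T_m+(1+\theta)n\widehat V_o,\qquad \Delta_m\le T_m/K+n\widehat V_o .
\]
If $\kappa\Delta_m\le T_m$, then $T_m\le Z(\kappa)$. Otherwise the second inequality gives $T_m\le n\widehat V_o/(\kappa^{-1}-K^{-1})$. We conclude with
\[
\|\widetilde\Sigma-\Sigma\|^2\le2\|\widehat\Sigma_o-\Sigma\|^2+\frac2{n^2}\big(2T_m+(1+\theta)n\widehat V_o\big)
\]
and $\E[n\widehat V_o]=(n-1)V_o\le n^2R(o)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fourth}]
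Almost surely $v$ lies in the range of $\Gamma$. Restricting to this range, we may assume that $\Gamma$ is diagonal with entries $\gamma_j>0$. Put
\[
A'_{jk}=\frac{2\sqrt{\gamma_j\gamma_k}}{\gamma_j+\gamma_k}A_{jk},
\]
so that $\|A'\|\le\|A\|$. By symmetry of $A$,
\[
\langle\Gamma^{1/2}v,A'\Gamma^{-1/2}v\rangle=\sum_{j,k}\frac{2\gamma_j}{\gamma_j+\gamma_k}A_{jk}v_jv_k=v^\top Av .
\]
Thus $(v^\top Av)^2\le(v^\top\Gamma v)\,|A'\Gamma^{-1/2}v|^2$, and the last factor has expectation $\|A'\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{trunc}]
By \eqref{basic},
\begin{equation}\label{ubound}
|u|^2=\|uu^\top\|\le\sqrt b+\|uu^\top-P_o\Sigma\|,
\end{equation}
which gives the first assertion. We also have
\[
\langle A,Y\rangle=2u^\top Av+v^\top Av,\qquad \E|Av|^2\le\|\Gamma\|\,\|A\|^2\le\sqrt b\,\|A\|^2/n .
\]
Let $\Omega=\{h(x)>s\}$. Markov's inequality gives $\PP(\Omega)\le\kappa/n$. By \eqref{ubound},
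\[
\E|u|^2\one_\Omega\le\sqrt b\,\PP(\Omega)+\sqrt{V_o\PP(\Omega)}\le2\kappa\sqrt b/n .
\]
The Cauchy--Schwarz inequality then gives $n|\E\,u^\top Av\,\one_\Omega|\le\sqrt{2\kappa b}\,\|A\|$. The matrix $\E\,vv^\top\one_\Omega$ lies between $0$ and $\Gamma$, so its norm is at most $\sqrt b/n$. Therefore
\[
n\|\E\overline Y\|\le n\|\E Y\|+n\|\E Y\one_\Omega\|\le2\sqrt b+2\sqrt{2\kappa b}\le5\sqrt{\kappa b}.
\]
Outside $\Omega$ we have $n\,v^\top\Gamma v\le s$. Lemma~\ref{fourth} thus gives
\[
n\,\E\langle A,\overline Y\rangle^2\le16\sqrt\tau\,n\,\E|Av|^2+2s\|A\|^2\le18\tau\|A\|^2 .
\]
For $\overline Y-Y^+$, the same computation holds with $\E|Av|^2$ replaced by $\E|A(I-Q_\lambda)v|^2\le\lambda\|A\|^2$, and $\sqrt\tau\,n\lambda=s$. Finally, $u$ is orthogonal to $Q_\lambda v$, so $\|Y^+\|^2\le4\sqrt\tau\,|Q_\lambda v|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{net}]
Partition $[0,t]$ into at most $5/\eta^2$ intervals of length at most $\eta^2t/4$. For each interval, put in $\mathcal N$ the smallest $m'\in\mathcal C$, if any, for which $\|P_{m'}B\|^2$ lies in it. Given $m$ as in \eqref{link}, take the $m'$ of the interval containing $\|P_mB\|^2$. By Pythagoras' theorem, $\|P_mB-P_{m'}B\|^2\le\eta^2t/4$. Hence
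\[
\langle P_mB-P_{m'}B,B'\rangle=\langle P_mB-P_{m'}B,P_mB'\rangle\le\eta t/2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{max1}}

For $t>0$ let
\[
E_t=\{\exists m\in\M:\ t/2\le T_m\le t,\ \kappa\Delta_m\le T_m\}.
\]
This event occurs whenever $Z(\kappa)\le t\le2Z(\kappa)$. Therefore
\begin{equation}\label{int}
\E Z(\kappa)\le\int_0^\infty\PP(E_t)\,dt .
\end{equation}
As in decoupling arguments \cite{dlPG}, we will split the sample at random into groups. On $E_t$, at least $\ell+1$ groups will be connected by large scalar products. We begin by bounding the probability of one such connection.

Set
\[
\gamma=\frac1\ell-\frac1\kappa,\qquad L=\lceil2/\gamma\rceil,\qquad\eta=\frac{\gamma}{16L^2},\qquad\epsilon=(\eta/64)^2 .
\]
Let $\Lambda(v,r)=\min\{\lambda\ge0:|Q_\lambda v|^2\le r\}$. Then $\Lambda(v,r)>\lambda$ if and only if $|Q_\lambda v|^2>r$. By \eqref{layer}, it follows that $\int_0^\infty\Lambda(v,r)\,dr=v^\top\Gamma v$. Define the score of an observation at scale $t$ by
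\[
\rho_t(x)=\max\Big\{\frac{b^2}{t^2},\ \frac{h(x)^2}{t^2},\ \frac{n\,\Lambda(v,\epsilon\sqrt t)}{\sqrt t}\Big\},
\]
and let $\rho_t^*=\min\{1,\max_i\rho_t(x_i)\}$. Using $\int_0^\infty\min(1,a^2/t^2)\,dt=2a$ and the substitution $r=\epsilon\sqrt t$, we obtain
\begin{equation}\label{score}
\int_0^\infty\E\rho_t^*\,dt\le2b+2n\,\E h(x)+\frac{2n^2}{\epsilon}\E\,v^\top\Gamma v\le\Big(4+\frac2\epsilon\Big)b .
\end{equation}

Say that $J$ is \emph{linked to $B$ along a chain $\mathcal C$} if some $m\in\mathcal C$ satisfies \eqref{link} with $B'=W_J$, and also $\|P_mY_j\|^2\le t$ for all $j\in J$.

\begin{lem}\label{edge}
There is $C_\eta\ge1$, depending only on $\eta$, such that for all deterministic $J,B,\mathcal C$, all $t>0$ and all $\rho\ge0$,
\[
\PP\big(J\text{ is linked to }B\text{ along }\mathcal C,\text{ and }\rho_t(x_j)\le\rho\text{ for all }j\in J\big)\le C_\eta\,\rho .
\]
\end{lem}

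\begin{proof}
The event is empty if $J=\emptyset$ or $\rho<b^2/t^2$. By enlarging $C_\eta$, we may thus assume that $b^2/t^2\le\rho\le(\eta/20)^4$. Define $\overline Y$ as in Lemma~\ref{trunc}, with $1$ in place of $\kappa$ and $s=\tau=t\sqrt\rho\in[b,t]$. On the event, $Y_j=\overline Y_j$ for all $j\in J$.

By Lemma~\ref{net}, at the cost of a factor $5/\eta^2$, we may fix a model $m$ and a matrix $A=P_mA$ with $\|A\|^2\le t$. With $\xi_j=\langle A,\overline Y_j\rangle/t$, it remains to bound the probability that
\[
\sum_{j\in J}\xi_j\ge\frac\eta2,\qquad\text{while }\|P_mY_j\|^2\le t\text{ and }\rho_t(x_j)\le\rho\text{ for all }j\in J .
\]

Consider first the part of this event where every $\xi_j$ is at most $\eta/8$. By \eqref{t1},
\[
n|\E\xi_1|\le5\rho^{1/4}\le\eta/4,\qquad n\,\E\xi_1^2\le18\sqrt\rho .
\]
Apply Lemma~\ref{classic}(a) to $X_j=\min(\xi_j,\eta/8)$, with $y=\eta/8$ and $a=\eta/4$. This part has probability at most $(576e/\eta^2)^2\rho$.

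On the remaining part, $\xi_j>\eta/8$ for some $j$. Since $\Pi_m$ and $\Pi_o$ commute, $\Pi_mv_jv_j^\top\Pi_m$ is a diagonal block of $P_mY_j$. Hence $|\Pi_mv_j|^2\le\sqrt t$. We also have $|u_j|^2\le2\sqrt t$, so
\[
\eta t/8<\langle2u_j+\Pi_mv_j,Av_j\rangle\le4t^{1/4}|Av_j| .
\]
Thus $|Av_j|>2\sqrt\epsilon\,t^{3/4}$. Put $\mu=\rho\sqrt t/n$. The bound on the score gives $|Q_\mu v_j|^2\le\epsilon\sqrt t$, whence $|AQ_\mu v_j|\le\sqrt\epsilon\,t^{3/4}$. Consequently
\[
|A(I-Q_\mu)v_j|^2>\epsilon\,t^{3/2}.
\]
The left side has expectation at most $\mu t$. By Markov's inequality and a union bound over $j$, this part has probability at most $n\mu t/(\epsilon t^{3/2})=\rho/\epsilon$.
\end{proof}

Fix $t$. Assign each index to one of $L$ groups $J_1,\dots,J_L$, uniformly, independently, and independently of the data. Suppose that $E_t$ occurs, and choose a model $m$ realizing it as a function of the data. Put
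\[
z_g=P_mW_{J_g},\qquad G=\sum_{g=1}^L\|z_g\|^2 .
\]
Given the data, $G$ has mean $\Delta_m+(T_m-\Delta_m)/L\le(1/\ell-\gamma/2)T_m$. By Markov's inequality, with conditional probability at least $\gamma/4$,
\begin{equation}\label{G}
G\le(1/\ell-\gamma/4)\,T_m .
\end{equation}
Assume \eqref{G}, and join $g\ne g'$ by an edge when $\langle z_g,z_{g'}\rangle\ge\eta t$. If every connected component had at most $\ell$ vertices, the Cauchy--Schwarz inequality within each component would give
\[
T_m=\Big\|\sum_gz_g\Big\|^2\le\ell G+L^2\eta t\le(1-\gamma/4)T_m+\gamma T_m/8<T_m .
\]
So some component has at least $\ell+1$ vertices.

Define the score of a group as the largest score of its observations, or $0$ if it is empty. In this component, take a group of largest score as the root, and take a tree with $\ell$ edges containing it. Fix a cover of $\M$ by $w$ chains. Along a chain containing $m$, each child $J_{g'}$ is linked to the sum $W_{J_g}$ of its parent, because $G\le t$ and $\Delta_m\le t$. The score of each child is at most that of the root.

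There are at most $L^{2\ell+1}$ rooted trees with $\ell$ edges on the groups. Fix one, and condition on the groups and on the observations in the root. Let $\rho$ be the score of the root. For a given chain, reveal the other groups one at a time, parents before children. By Lemma~\ref{edge}, the $\ell$ children all meet their conditions with probability at most $(C_\eta\rho)^\ell$. The probability that this happens for at least one of the $w$ chains is at most
\[
\min\{1,w(C_\eta\rho)^\ell\}\le C_\eta\,w^{1/\ell}\min(1,\rho).
\]
Taking expectations and summing over the trees, we get
\[
\frac\gamma4\,\PP(E_t)\le L^{2\ell+1}C_\eta\,w^{1/\ell}\,\E\rho_t^* .
\]
Together with \eqref{int} and \eqref{score}, this proves the proposition.\qed

\subsection{Proof of Proposition~\ref{max2}}

In this proof $C$ denotes absolute constants. Put $q=2^{-14}\kappa\ge4$ and $\beta=\kappa+w^{1/q}$. We use \eqref{int} again. For $r\ge r_0=2^{16}$ let
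\[
t=\beta b\,r^2,\qquad\tau=b\,r,
\]
and take $s,\lambda,\overline Y,Y^+$ from Lemma~\ref{trunc}.

\medskip\noindent\textbf{Splitting.}
Assign the indices at random to two groups $J_1,J_2$. On $E_t$, define $m,z_1,z_2$ as before. Given the data, $\|z_1-z_2\|^2$ has mean $\Delta_m\le T_m/4$. It is therefore at most $T_m/2$ with conditional probability at least $1/2$. In that case
\[
\|z_1\|^2+\|z_2\|^2\le t,\qquad\langle z_1,z_2\rangle\ge T_m/8\ge t/16 .
\]
Apply Lemma~\ref{net} to each of the $w$ chains, with $B=W_{J_1}$ and $\eta=1/16$. This yields a set $\mathcal A$ of at most $1280w$ matrices of norm at most $\sqrt t$, determined by $W_{J_1}$. With probability at least $\PP(E_t)/2$, some $A\in\mathcal A$ satisfies
\begin{equation}\label{two}
\sum_{j\in J_2}\frac{\langle A,Y_j\rangle}{t}\ge\frac1{32},\qquad
\sum_{j\in J_2}\frac{\langle A,Y_j\rangle^2}{t^2}\le\frac1\kappa .
\end{equation}
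The second inequality holds because $A=P_mA$ and $\Delta_m\le t/\kappa$.

\medskip\noindent\textbf{Truncation.}
The number of indices with $h(x_i)>s$ is binomial with mean at most $b/s=\kappa/r$. By Lemma~\ref{classic}(b), it exceeds $q$ with probability at most
\begin{equation}\label{p1}
(2^{14}e/r)^q\le(r_0/r)^3 .
\end{equation}
Suppose that it does not exceed $q$ and that \eqref{two} holds. Put
\[
\xi_j=\langle A,\overline Y_j\rangle/t,\qquad\xi_j^+=\langle A,Y_j^+\rangle/t,\qquad y=32/\kappa,
\]
and let $\psi$ be the projection of $\R$ onto $[-y,y]$. By the Cauchy--Schwarz inequality, replacing $Y_j$ by $\overline Y_j$ changes the first sum in \eqref{two} by at most $\sqrt{q/\kappa}=1/128$. Since $|\xi-\psi(\xi)|\le\xi^2/(4y)$, applying $\psi$ changes it by at most another $1/128$. Hence $\sum_{j\in J_2}\psi(\xi_j)\ge1/64$.

From now on, expectations of functions of $\xi_j$ and $\xi_j^+$ are taken with $A$ fixed. By \eqref{t1} and $\beta\ge\kappa$,
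\[
n|\E\psi(\xi_1)|\le5\sqrt{\frac{\kappa b}{t}}+\frac{18\tau}{4yt}\le\frac6r\le\frac1{128}.
\]
With $\zeta_j=\psi(\xi_j)-\psi(\xi_j^+)$, one of the two sums
\[
U_1(A)=\sum_{j\in J_2}(\zeta_j-\E\zeta_j),\qquad
U_2(A)=\sum_{j\in J_2}\big(\psi(\xi_j^+)-\E\psi(\xi_j^+)\big)
\]
is therefore at least $1/256$.

\medskip\noindent\textbf{Bound for $U_1$.}
We have $\zeta_j\le2y$ and $|\zeta_j|\le|\xi_j-\xi_j^+|$, so \eqref{t2} gives $n\,\E\zeta_1^2\le18s/t$. Condition on the groups and on $W_{J_1}$, and apply Lemma~\ref{classic}(a). Since $\beta^q\ge w$,
\begin{equation}\label{p2}
\PP\big(\exists A\in\mathcal A:U_1(A)\ge1/256\big)\le1280\,w\Big(\frac{72e}{\beta r}\Big)^q\le1280\,(r_0/r)^3 .
\end{equation}

\medskip\noindent\textbf{Bound for $U_2$.}
Lemma~\ref{classic}(c), Markov's inequality and \eqref{t2} give
\begin{equation}\label{p3}
\PP\Big(\sup_{\|A\|^2\le t}U_2(A)\ge1/256\Big)\le\frac{Cn\sqrt\tau\,\Tr(Q_\lambda\Gamma)}{t}=\frac{C\kappa n^2\lambda\,\Tr(Q_\lambda\Gamma)}{t}.
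\end{equation}

\medskip
We have shown that $\PP(E_t)/2$ is at most the sum of \eqref{p1}, \eqref{p2} and \eqref{p3}. Now $dt=2\beta b\,r\,dr$ and $dt/t=4\,d\lambda/\lambda$. By \eqref{int},
\[
\E Z(\kappa)\le\beta b\,r_0^2+C\beta b\int_{r_0}^\infty\frac{r_0^3}{r^2}\,dr+C\kappa n^2\int_0^\infty\Tr(Q_\lambda\Gamma)\,d\lambda .
\]
By \eqref{layer}, the last integral equals $\|\Gamma\|^2\le b/n^2$. Hence $\E Z(\kappa)\le C\beta b$.\qed

\subsection{Proof of Theorems~\ref{fixed} and~\ref{best}}

\noindent\textbf{Upper bounds.}
For Theorem~\ref{fixed}, note that $K$ increases with $n$. Let $K_0>\ell$ be its value at the least admissible $n$, which depends only on $\theta$. Apply Lemma~\ref{reduc} and Proposition~\ref{max1} with $\kappa=(\ell+K_0)/2$.

For Theorem~\ref{best}(i), take $\kappa=(1+\theta)/4$. Since $n\ge1+\theta$, we have $\kappa^{-1}-K^{-1}\ge2/(1+\theta)$. Apply Lemma~\ref{reduc} and Proposition~\ref{max2}. The value of $\theta$ given in (ii) lies in $[C_0,n-1]$ if $C_1$ is large enough, and for this value
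\[
M^{C_0/\theta}=\sqrt{\log M}\le\log M/\log\log M .
\]

\medskip\noindent\textbf{Two general lower bounds.}
The collection containing only the zero model shows that $\I_n(\theta,M)\ge1/2$. For $M\ge2$ we also have
\begin{equation}\label{under}
\I_n(\theta,M)\ge K/8 .
\end{equation}
To see this, take $p=1$ and the models $\{0\}$ and $\R$. Let $x$ be symmetric, with $x^2$ Bernoulli of parameter $\pi=K/(2n)$. With probability at least $1/2$, fewer than $K$ observations are nonzero, and then $\widetilde\Sigma=0$ by \eqref{K}. So the risk is at least $\pi^2/2$, whereas $R^*\le2\pi/n$.

The next lemma measures overfitting.

\begin{lem}\label{design}
Let $k$ be an integer with $K<k\le n$, let $\alpha>0$, and let $\phi_1,\dots,\phi_N$ be orthonormal. Suppose that a commuting collection of at most $M$ models contains the zero model and satisfies:
\begin{itemize}
\item[(a)] $|\Pi_m\phi_a|^2\ge\alpha$ for every nonzero model $m$ and every $a$;
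\item[(b)] for all $a_1,\dots,a_k$, some nonzero model has $\Pi_m\phi_{a_1}=\dots=\Pi_m\phi_{a_k}$.
\end{itemize}
Then $\I_n(\theta,M)\ge\alpha^2N/(8e\,k^{3/2})$.
\end{lem}

\begin{proof}
With probability $k/n$ let $x$ be uniform on $\{\pm\phi_1,\dots,\pm\phi_N\}$, and otherwise let $x=0$. Then $n^2\|\Sigma\|^2=k^2/N$ and $R^*\le2\|\Sigma\|^2$. The sequence $j!\,e^j/j^j$ is increasing, so exactly $k$ observations are nonzero with probability
\[
\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge\frac{k^ke^{-k}}{k!}\ge\frac1{e\sqrt k}.
\]
On this event, the model given by (b) has $F(m)\ge k(k-K)\alpha^2>0$. Thus $\widetilde m$ is not the zero model, and (a) gives
\[
n^2\|\widetilde\Sigma\|^2\ge\sum_i|\Pi_{\widetilde m}x_i|^4\ge k\alpha^2 .
\]
Therefore
\[
\frac{\alpha^2N}{e\,k^{3/2}}\le\frac{\E\|\widetilde\Sigma\|^2}{\|\Sigma\|^2}\le4\,\I_n(\theta,M)+2\le8\,\I_n(\theta,M).\qedhere
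\]
\end{proof}

\noindent\textbf{Lower bound in Theorem~\ref{fixed}.}
Take $k=\ell+1$. Then $K<1+\theta\le k$, and $k\le n$ because $n>K>\ell$. Let $N=2^d$ be the largest power of two with $N^\ell\le M$, so that $N>M^{1/\ell}/2$. If $d<\ell$, the bound $\I_n\ge1/2$ suffices.

If $d\ge\ell$, index the coordinates of $\R^N$ by $z\in\mathbb F_2^d$ and set
\[
\phi_a(z)=N^{-1/2}(-1)^{a\cdot z},\qquad a\in\mathbb F_2^d .
\]
Take the zero model and, for each subspace $H\subset\mathbb F_2^d$ of codimension $\ell$, the projection onto the coordinates in $H$. There are at most $1+(N-1)^\ell\le M$ models. Condition (a) holds with $\alpha=2^{-\ell}$. For (b), choose $H$ inside the common kernel of the $\ell$ linear forms $z\mapsto(a_j-a_1)\cdot z$, $2\le j\le k$. Lemma~\ref{design} gives $\I_n(\theta,M)\ge c(\theta)M^{1/\ell}$.

For the rule of \cite{LLC}, we have $1+\theta\le4$ and $K=2n/(n+1)\in[4/3,2)$. The same upper and lower bounds, with $\ell=1$, $\kappa=5/4$ and $k=2$, show that its risk inflation is of order $M$.

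\medskip\noindent\textbf{Lower bound in Theorem~\ref{best}.}
Let $\theta>0$ and $k=\max(2,\lfloor K\rfloor+1)$, so that $K<k\le n$. By \eqref{under},
\[
\I_n(\theta,M)\ge\max(1/2,K/8)\ge k/12 .
\]
This settles the case $k>\log M/(5\log\log M)$.

Otherwise $N=\lfloor M^{1/k}\rfloor\ge\lfloor(\log M)^5\rfloor\ge k$. In the preceding construction $\alpha$ is exponentially small in $k$, so we use skewed vectors instead. Index the coordinates by $z\in\{0,\dots,k\}^N$, so that $p=(k+1)^N$, and set
\[
\phi_a(z)=(kp)^{-1/2}\big(1-(k+1)\one_{z_a=0}\big),\qquad1\le a\le N .
\]
These vectors are orthonormal. Take the zero model and, for each $B\subset\{1,\dots,N\}$ of size $k$, the projection $\Pi_B$ onto the coordinates $z$ with $z_a\ne0$ for all $a\in B$. There are $1+\binom Nk\le M$ models.

The vectors $\Pi_B\phi_a$ with $a\in B$ are all equal, which gives (b). Moreover, $|\Pi_B\phi_a|^2$ equals $k^{-1}(1+1/k)^{-k}$ if $a\in B$, and $(1+1/k)^{-k}$ otherwise. So (a) holds with $\alpha=1/(ek)$. Since $k\le\log M$, Lemma~\ref{design} yields
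\[
\I_n(\theta,M)\ge\frac{N}{8e^3k^{7/2}}\ge\frac{(\log M)^{3/2}}{16e^3},
\]
which completes the proof.\qed

\subsection{Proof of Proposition~\ref{limits}}

(i) Take $p=1$ and the models $\{0\}$ and $\R$. Let $x$ be symmetric, with $x^2$ Bernoulli of parameter $\pi<1/((1+\theta)n)$. If $S\ne0$, then $S^2\ge n^{-2}>(1+\theta)\pi(1-\pi)/n$, and the larger model is selected. So the estimator always equals $S$, and its risk is $\pi(1-\pi)/n$. Since $R^*\le2\pi^2$, the ratio tends to infinity as $\pi\to0$.

(ii) Take $p=2$ and $\sigma^2=1/(2(1+\theta))$. The models are the lines spanned by $e_1$ and by $g=(\sqrt{1-\sigma^2},\sigma)^\top$. With a symmetric sign, let $x=\pm\sqrt{2(n-1)}\,e_2$ with probability $n^{-2}$, and $x=\pm e_1$ otherwise. Then $\Sigma$ is diagonal, $\|\Sigma\|^2\le2$ and $R(e_1)\le4n^{-2}+n^{-3}$. Hence $R^*\le7/n^2$.

With probability at least $1/(2n)$, exactly one observation is of the first kind. In that case $n\,g^\top Sg=(n-1)(1+\sigma^2)$ and
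\[
F(g)-F(e_1)\ge(n-1)^2(2\sigma^2-4K\sigma^4)>0 .
\]
The line spanned by $g$ is then selected, and the off-diagonal entries of $\widetilde\Sigma$ contribute at least $\sigma^2/4$ to the loss. The risk is thus at least $1/(16(1+\theta)n)$.

(iii) Take the models $\R e_1$ and $\R^2$. Let $x=(\varepsilon,\sigma\varepsilon')^\top$, where $\varepsilon,\varepsilon'$ are independent symmetric signs. Then $\min_mR(m)\le\sigma^4$. With probability $2^{1-n}$, all the matrices $x_ix_i^\top$ are equal. Both penalties then vanish, the larger model is selected, and the loss is $2\sigma^2$. Let $\sigma\to0$.\qed

\end{document}
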